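# The reference population and the worst-case size of a bootstrap test for equality of covariance operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente, Rodriguez and Sued test the equality of $k$ covariance operators by comparing every sample with the first one, and calibrate the statistic with a weighted chi-square bootstrap. We ask how large the size of this test can be when the populations share one arbitrary law. We fix the sampling proportions, centre the curves at their overall mean and retain all bootstrap eigenvalues. The worst-case size at nominal level $\alpha$ is then $\alpha^{\kappa+o(1)}$ as $\alpha\to0$ with $\log(1/\alpha)=o(n^{1/3})$, and we identify $\kappa$. When the non-reference samples have equal sizes, $\kappa$ depends only on the share of the data in the reference sample, and $\kappa=1$ exactly when that share is one half. For $k$ samples of equal size, $\kappa$ is of order $1/k$, and $\kappa\approx0.767$ when $k=3$. For equal sizes, comparing all pairs of samples gives $\kappa=1$ for every $k$. The upper bounds hold in finite samples and rest on a dimension-free self-normalized inequality that requires no symmetry.

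## 1 Introduction

Tests for the equality of covariance operators of functional data usually have null limits of the form $\sum_\ell\theta_\ell Z_\ell^2$, with unknown weights. Boente *et al.* (2014) consider the statistic
$$T_{k,n}=n\sum_{a=2}^k\|\widehat\Gamma_a-\widehat\Gamma_1\|^2 ,$$
estimate the weights from the fourth moments of each sample, and show that the resulting bootstrap is consistent for fixed populations with finite fourth moments. Other calibrations of Hilbert–Schmidt statistics are studied by Paparoditis and Sapatinas (2016) and Guo and Zhang (2016), and permutation tests by Pigoli *et al.* (2014).

The statistic $T_{k,n}$ gives a special role to the first population. For a fixed law, this choice has no effect on the limiting level. We ask whether it affects the level uniformly over laws. We take the populations to be identically distributed, which is the setting where the permutation test is exact. Some restriction of this kind is needed, by the argument of Bahadur and Savage (1956).

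The choice does matter. For every quadratic comparison of the $k$ operators, we find the exact power of $\alpha$ that describes the worst-case size, under the conventions of Section 2. For $T_{k,n}$ with equal non-reference samples, this power is one if and only if the reference sample contains half of the data. In particular, the balanced design has power less than one as soon as $k\ge3$. In that design, a statistic that treats the populations symmetrically has size at most $\alpha$ times a polylogarithmic factor, without moment assumptions.

The closest earlier results concern sign symmetry. Following Efron (1969), Pinelis (1994) bounded the tail of Hotelling's statistic by a multiple of the chi-square tail, and compared generalized moments of non-negative quadratic forms in random signs with Gaussian ones. Chasapis *et al.* (2022) extended the tail comparison to complex coefficients. These arguments use that changing signs leaves the normalizing operator fixed. When observations move among three samples, or between two unequal ones, the bootstrap covariance changes together with the statistic.

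Asymmetric self-normalized sums have been treated in fixed dimension by Shao (1997), Dembo and Shao (2006) and Pinelis (2007), and our exponent is a rate of the kind found in the first two of these papers. Dimension-free bounds for quadratic forms are given by Hsu *et al.* (2012) and Skórski (2027), and for permutation statistics by Zou *et al.* (2026). They use deterministic normalizations, with variance proxies or unspecified constants, and so do not determine the size of a test whose critical value depends on the labels. To our knowledge, the exponents below and the inequality in Theorem 3.1 are new.

Section 2 fixes the notation and Section 3 states the self-normalized inequality. The worst-case size is obtained in Section 4 and evaluated in Section 5. Section 6 deals with centring each sample at its own mean. All proofs are in the Appendix.

## 2 Preliminaries and notation

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension and $\mathcal F$ the space of Hilbert–Schmidt operators on it. In any Hilbert space, $\|\cdot\|$ is the norm and $z^{\otimes2}=z\otimes z$. For operators, $\|\cdot\|$ is thus the Hilbert–Schmidt norm, while $\|\cdot\|_{\rm op}$ is the operator norm. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $g$ for a standard Gaussian vector. We put $\log\det B=-\infty$ when the symmetric matrix $B$ is not positive definite.

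The curves $X_1,\dots,X_n$ carry labels $\xi_i\in\{1,\dots,k\}$, with $k\ge2$. Sample $a$ has size $n_a=n\tau_a$, where the proportions $\tau_a>0$ are fixed and $n$ runs over the values for which all $n_a$ are integers. With $\overline X$ the mean of all the curves, let
$$Y_i=(X_i-\overline X)^{\otimes2},\qquad \widehat\Gamma_a=\frac1{n_a}\sum_{\xi_i=a}Y_i,\qquad \widehat\Upsilon_a=\frac1{n_a}\sum_{\xi_i=a}(Y_i-\widehat\Gamma_a)^{\otimes2}.$$

Fix vectors $c_1,\dots,c_k\in\mathbb R^q$ that sum to zero and span a space of dimension $k-1$. Put $w_a=c_a/\tau_a$ and
$$T=n\Big\|\sum_a\widehat\Gamma_a\otimes c_a\Big\|^2 .$$
The choice $c_1=-(1,\dots,1)$ and $c_a=e_{a-1}$ in $\mathbb R^{k-1}$ gives $T_{k,n}$. More generally, the oriented incidence matrix of a connected graph gives $n\sum\|\widehat\Gamma_a-\widehat\Gamma_b\|^2$, summed over its edges.

Given the data, let $N_1,\dots,N_k$ be independent centred Gaussian elements with covariance operators $\widehat\Upsilon_a$. The bootstrap variable and the $p$-value are
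$$\mathcal U^*=\Big\|\sum_a\tau_a^{-1/2}N_a\otimes c_a\Big\|^2,\qquad \widehat p=\mathbb P(\mathcal U^*\ge T\mid\text{data}).$$
For $T_{k,n}$, this is the calibration in Section 5 of Boente *et al.* (2014), with all eigenvalues retained and without Monte Carlo error. Those authors centre each sample at its own mean, and we denote the corresponding $p$-value by $\widehat p\,'$.

Our object is the worst-case size
$$s_n(\alpha)=\sup_P\ \mathbb P(\widehat p\le\alpha),$$
where $X_1,\dots,X_n$ are independent with law $P$, and $P$ ranges over all Borel probability measures on $\mathcal H$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on the $\tau_a$ and $c_a$, and may change from line to line.

## 3 A self-normalized inequality

The Laplace transform of a weighted chi-square variable is a power of a determinant. We therefore need to control a squared norm together with a random determinant.

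**Theorem 3.1.** *Let $Z_1,\dots,Z_n$ be independent, finitely supported random vectors in $\mathbb R^d$. Put $S=\sum Z_i$ and $V=\sum Z_i^{\otimes2}$. There is a non-random $h\in\mathbb R^d$ such that*
$$\mathbb E\exp\Big\{\tfrac12\|S+h\|^2+\tfrac12\log\det(\mathbf I-V)\Big\}\le1 .$$

No centring or symmetry is assumed: their whole effect is absorbed by one translation. The bound is approached by $Z_i=\pm\sqrt{\lambda/n}$, with $\lambda<1$ and $n\to\infty$. We use the theorem in the following form.

**Corollary 3.1.** *Let $\xi_1,\dots,\xi_n$ be finitely valued random variables with joint law $\nu$ and marginals $\nu_i$. Let $Z_i\in\mathbb R^d$ be a function of $\xi_i$, and suppose that $V\prec\mathbf I$ almost surely. Then*
$$\mathbb E\|S-\mathbb ES\|^2+\mathbb E\log\det(\mathbf I-V)\le2\,\mathrm{KL}(\nu\,|\,\nu_1\otimes\dots\otimes\nu_n).$$

**Remark 3.1.** The proof linearizes the square by a Gaussian integral and uses log-concavity of the auxiliary variable. This device is known for spin systems; see Bauerschmidt and Bodineau (2019). Here the log-concavity is produced by the random determinant. The choice of $h$ is analogous to that of the Santaló point of a function (Artstein-Avidan *et al.*, 2004).

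## 4 Worst-case size of the bootstrap calibration

A *configuration* is a finite family $(y_j,\nu_j)$, where the $y_j$ belong to a Euclidean space and the $\nu_j$ are probability vectors on $\{1,\dots,k\}$. One may think of $y_j$ as a rare type of observation and of $\nu_j$ as its distribution among the samples. Define
$$H_\nu=\sum_j\mathrm{KL}(\nu_j|\tau),\qquad m_\nu=\sum_{j,a}\nu_j(a)\,y_j\otimes w_a,\qquad V_\nu=\sum_{j,a}\nu_j(a)\,(y_j\otimes w_a)^{\otimes2},$$
and
$$\kappa=\inf\frac{2H_\nu\,\|V_\nu\|_{\rm op}}{\|m_\nu\|^2},\tag{1}$$
the infimum being over all configurations with $m_\nu\ne0$.

**Theorem 4.1.** *We have $0<\kappa\le1$, and the following bounds hold.*

*a) There are $c,C>0$ such that, whenever $0<\alpha<1$ and $\log(1/\alpha)\le c\,n^{1/3}$,*
$$s_n(\alpha)\le C\,\alpha^\kappa\,\{\log(e/\alpha)\}^{2+k/2}.$$

*b) For every $\varepsilon>0$ there is $\alpha_0>0$ such that $s_n(\alpha)\ge\alpha^{\kappa+\varepsilon}$ whenever $\alpha\le\alpha_0$ and $\log(1/\alpha)\le n^{1/3}$. This lower bound also holds with $\widehat p\,'$ in place of $\widehat p$.*

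*In particular, $s_n(\alpha)=\alpha^{\kappa+o(1)}$ as $\alpha\to0$ with $\log(1/\alpha)=o(n^{1/3})$.*

**Remark 4.1.**

a) The upper bound is proved conditionally on the unordered data, and uses only that the $Y_i$ are exchangeable elements of a Hilbert space. It therefore applies also to the analogous tests for mean functions or kernel mean embeddings.

b) The laws used for the lower bound are symmetric and finitely supported, and they depend on $n$ and $\alpha$. Discarding eigenvalues can only decrease the $p$-value, so the lower bound holds for every truncation of the bootstrap series.

## 5 The role of the reference population

A *symmetry* is a permutation of $\{1,\dots,k\}$ that preserves the proportions $\tau_a$ and the inner products $\langle c_a,c_b\rangle$. The next result says that nothing is gained in (1) by breaking a symmetry.

**Proposition 5.1.** *Let $\mathcal G$ be a group of symmetries. Let $\kappa_{\mathcal G}$ be the infimum (1) restricted to configurations in which every $\nu_j$ is $\mathcal G$-invariant, with $\inf\emptyset=\infty$. Then $\kappa=\min(1,\kappa_{\mathcal G})$.*

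Write $\mathrm{kl}(u,\gamma)$ for the divergence between Bernoulli laws with parameters $u$ and $\gamma$, and let
$$\kappa_\star(\gamma)=\inf_{u\in[0,1],\ u\ne\gamma}\ 2\,\mathrm{kl}(u,\gamma)\,\frac{\gamma^2+(1-2\gamma)u}{(u-\gamma)^2}.\tag{2}$$

**Corollary 5.1.** *Let $T=T_{k,n}$ and $\tau_2=\dots=\tau_k$. Then $\kappa=\kappa_\star(\tau_1)$, and $\kappa=1$ if and only if $\tau_1=1/2$. If all $k$ samples have the same size, then*
$$\frac1{k-1}\le\kappa\le2\log\frac{k}{k-1}.$$

This includes every two-sample design. Table 1 gives some values.

| $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\kappa_\star(1/k)$ | 1 | 0.767 | 0.567 | 0.444 | 0.211 |

*Table 1. Exponent for $T_{k,n}$ with samples of equal size, from numerical evaluation of (2).*

**Corollary 5.2.** *If the symmetries act transitively on the populations, then $\kappa=1$. In particular, this holds for every $k$ when the samples have equal sizes and $T=n\sum_{a<b}\|\widehat\Gamma_a-\widehat\Gamma_b\|^2$.*

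Boente *et al.* (2014) use this last statistic, with $k=3$, for the permutation test in their simulations. Corollary 5.2 gives a reason to use it with their bootstrap as well.

**Remark 5.1.**

a) The loss for $T_{k,n}$ can be seen at a fixed level. Take equal sample sizes and a unit vector $\phi$. Let $X=\pm\phi$, each with probability $\beta k/(2n)$, and $X=0$ otherwise. As $n\to\infty$, the numbers $M_a$ of non-zero curves in the samples become independent Poisson variables with mean $\beta$. When $M_1=0$, the limits of $nT_{k,n}/k^2$ and $n\,\mathcal U^*/k^2$ are $\sum_{a\ge2}M_a^2$ and $\sum_{a\ge2}M_ag_a^2$. By Chebyshev's inequality, the limiting $p$-value is at most
$$\frac{2\sum M_a^2}{\{\sum M_a(M_a-1)\}^2}=O_{\mathbb P}(1/k).$$
Since $\mathbb P(M_1=0)=e^{-\beta}$ and $\beta>0$ is arbitrary, $\liminf_ns_n(\alpha)\to1$ as $k\to\infty$, for every fixed $\alpha>0$.

b) Corollary 5.2 needs a separate estimator $\widehat\Upsilon_a$ for each sample, although the populations are identical. Suppose that the pooled estimator is used with the all-pairs statistic and equal sizes. In the example above, take $\beta=N/k$ and counts close to $N\nu(a)$, where $\nu(1)=1-1/k$ and the other entries are equal. These counts have probability $\exp\{-N\,\mathrm{KL}(\nu|\tau)+o(N)\}$, with $\mathrm{KL}(\nu|\tau)=(1-2/k)\log(k-1)$. The limiting test is Pearson's, and its statistic is close to $N(k-2)^2/(k-1)$. The limiting worst-case size is therefore at least $\alpha^{\kappa_0+o(1)}$, where
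$$\kappa_0=\frac{2(k-1)\log(k-1)}{k(k-2)}<1\qquad(k\ge3).$$
Up to the factor $k$, this is the critical inverse temperature of the Curie–Weiss–Potts model (Ellis and Wang, 1990).

## 6 Centring each sample at its own mean

The two centrings are asymptotically equivalent, uniformly over laws, provided that the fourth-moment operator does not degenerate. Let $\widehat\Gamma$ and $\widehat\Upsilon$ be the mean and the covariance operator of all the $Y_i$. For fixed $\delta>0$, put
$$\mathcal N_n=\{\|\widehat\Upsilon\|>\delta\,\|\widehat\Gamma\|^2\}.$$
For comparison, every Gaussian law has $\|\Upsilon\|\ge\sqrt2\,\|\Gamma\|^2$, while a symmetric two-point law has $\Upsilon=0$.

**Proposition 6.1.** *For every $\varepsilon>0$, $\sup_P\mathbb P(|\widehat p\,'-\widehat p|>\varepsilon,\ \mathcal N_n)\to0$. In the settings of Corollaries 5.1 and 5.2,*
$$\limsup_{n\to\infty}\ \sup_P\ \mathbb P(\widehat p\,'\le\alpha,\ \mathcal N_n)=\alpha^{\kappa+o(1)}\qquad(\alpha\to0).$$

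Translating a sample does not change $\widehat p\,'$. The last statement thus covers populations that differ in location, with $\mathcal N_n$ computed from the untranslated curves.

## 7 Conclusions

The choice of a reference population, which is invisible in the pointwise theory of the level, changes the worst-case size by a power of $\alpha$. The loss in the exponent disappears if half of the data is assigned to the reference and the rest is divided equally. It also disappears if all pairs of equally sized samples are compared.

Our constants are not explicit, so the upper bounds give no numerical guarantee at the 5% level. We have not determined whether the logarithmic factor in Theorem 4.1 can be removed, or whether the event $\mathcal N_n$ is needed in Proposition 6.1.

## A Appendix

We use the Gibbs formula $\log\mathbb E_\mu e^f=\max_Q\{\mathbb E_Qf-\mathrm{KL}(Q|\mu)\}$ on finite spaces. We also use the inequality of Brascamp and Lieb (1976): if $\theta$ has density proportional to $e^{-F}$, with $F\in C^2$ and $\nabla^2F\succ0$, then $\mathrm{Cov}(\theta)\preceq\mathbb E\{\nabla^2F(\theta)^{-1}\}$.

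**Proof of Theorem 3.1.** In this proof, constants may depend on the laws $\mu_i$ of the $Z_i$. We may assume that $\mathbb P(V\prec\mathbf I)>0$. For $\pi=(\pi_1,\dots,\pi_n)$, with $\pi_i$ a probability vector on the support of $\mu_i$, put
$$m_\pi=\sum_{i,z}\pi_i(z)z,\qquad V_\pi=\sum_{i,z}\pi_i(z)z^{\otimes2},\qquad H(\pi)=\sum_i\mathrm{KL}(\pi_i|\mu_i).$$
By perturbing a point mass, we find $\pi^\circ$ with positive entries and $V_{\pi^\circ}\prec\mathbf I$. For $0\le t\le1$ and $\theta\in\mathbb R^d$, define
$$G_t(\theta)=\max_\pi\Big\{t\langle\theta,m_\pi\rangle-H(\pi)+\tfrac12\log\det(\mathbf I-t^2V_\pi)\Big\}.\tag{A.1}$$
Then $G_0=0$ and $|G_t(\theta)|\le C(1+\|\theta\|)$.

*Step 1: derivatives of $G_t$.* The objective is upper semicontinuous, and strictly concave where it is finite. It therefore has a unique maximizer $\pi=\pi(t,\theta)$, at which $R=(\mathbf I-t^2V_\pi)^{-1}$ is positive definite. All entries of $\pi$ are positive, since otherwise the derivative towards $\pi^\circ$ would be $+\infty$.

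Let $\mathcal Q$ be minus the second differential of the objective at $\pi$. For a tangent vector $\eta$, concavity of $\log\det$ gives $\mathcal Q(\eta)\ge\sum_{i,z}\eta_i(z)^2/\pi_i(z)$. By the implicit function theorem, $\pi(t,\theta)$ is smooth. Differentiating the first-order condition gives, for $b\in\mathbb R^d$,
$$\langle b,\nabla^2G_t\,b\rangle=\max_\eta\{2t\langle b,m_\eta\rangle-\mathcal Q(\eta)\}\le t^2\sum_{i,z}\pi_i(z)\langle b,z\rangle^2 .$$
Hence
$$\mathbf I-\nabla^2G_t\succeq R^{-1}\succ0 .\tag{A.2}$$
The envelope theorem gives $\nabla G_t=t\,m_\pi$, which is bounded, and $\partial_tG_t=\langle\theta,m_\pi\rangle-t\,\mathrm{tr}(V_\pi R)$. Thus
$$t\,\partial_tG_t=\langle\theta,\nabla G_t\rangle+d-\mathrm{tr}\,R .\tag{A.3}$$

The derivative of the objective in the direction $\pi^\circ-\pi$ vanishes. Since $H$ is convex and non-negative, this implies
$$\tfrac12\,\mathrm{tr}\{R(\mathbf I-t^2V_{\pi^\circ})\}\le\tfrac d2+H(\pi^\circ)+C\|\theta\|.$$
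So $\mathrm{tr}\,R$ and $|\partial_tG_t|$ are at most $C(1+\|\theta\|)$. This justifies the differentiations under the integral sign in the next step.

*Step 2: a monotone quantity.* Let
$$\Phi(t,h)=\log\mathbb E\exp\{G_t(g)+\langle h,g\rangle\}.$$
As a function of $h$, it is coercive and has a positive definite Hessian. Its minimizer $h_t$ is therefore a $C^1$ function of $t$.

Let $\theta$ have density proportional to $e^{-F}$, where $F(\theta)=\|\theta\|^2/2-G_t(\theta)-\langle h_t,\theta\rangle$. Minimality of $h_t$ means that $\mathbb E\theta=0$. By (A.2) and the Brascamp–Lieb inequality,
$$\mathbb E\|\theta\|^2\le\mathbb E\,\mathrm{tr}\,R .$$
Integration by parts gives $\mathbb E\langle\theta,\nabla F\rangle=d$, that is, $\mathbb E\langle\theta,\nabla G_t\rangle+d=\mathbb E\|\theta\|^2$. Using (A.3), we obtain
$$t\,\frac{d}{dt}\Phi(t,h_t)=\mathbb E\|\theta\|^2-\mathbb E\,\mathrm{tr}\,R\le0 .$$
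Since $\Phi(0,h_0)=0$, it follows that $\Phi(1,h_1)\le0$.

*Step 3: conclusion.* If a joint law $Q$ has marginals $\pi$, then $\mathrm{KL}(Q|\otimes_i\mu_i)\ge H(\pi)$. By concavity, also $\mathbb E_Q\log\det(\mathbf I-V)\le\log\det(\mathbf I-V_\pi)$. The Gibbs formula therefore gives, for every fixed $\theta$,
$$\mathbb E\exp\{\langle\theta,S\rangle+\tfrac12\log\det(\mathbf I-V)\}\le e^{G_1(\theta)}.$$
Multiply by $e^{\langle h_1,\theta\rangle}$ and integrate against the standard Gaussian law. This proves the theorem with $h=h_1$. $\square$

**Proof of Corollary 3.1.** Apply Theorem 3.1 under $\otimes_i\nu_i$, and then the Gibbs formula with $Q=\nu$. Finally, use $\mathbb E\|S+h\|^2\ge\mathbb E\|S-\mathbb ES\|^2$. $\square$

For $B\succeq0$, put $\Psi(B)=-\log\det(\mathbf I-B)-\mathrm{tr}\,B$. When $B\prec\mathbf I$ has eigenvalues $b_j$, we have $\Psi(B)=\sum_j\psi(b_j)$, where $\psi(b)=\sum_{l\ge2}b^l/l$. In particular, $\Psi$ is increasing in $B$.

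With $r=b/(1-b)$, we have $b\psi'(b)-\psi(b)=r-\log(1+r)\ge\psi(b)$. Since $r-\log(1+r)\ge r^2/\{2(1+r)\}$, non-negative numbers $r_j$ satisfy
$$\sum_j\{r_j-\log(1+r_j)\}\le2x\quad\Longrightarrow\quad\Big(\sum_jr_j^2\Big)^{1/2}\le1+4x .\tag{A.4}$$

**Lemma A.1.** *Let $B\succeq0$, $u\ge0$ and $J=\frac12\sup_{\lambda\ge0}\{\lambda(u-\mathrm{tr}\,B)-\Psi(\lambda B)\}$. Then*
$$\mathbb P(\langle g,Bg\rangle\ge u)\ge c_0\,e^{-J}/(1+J),$$
*where $c_0\in(0,1)$ is an absolute constant.*

**Proof.** The case $B=0$ is trivial, and by monotonicity we may assume that $u\ge\mathrm{tr}\,B$. Let $\lambda$ attain the supremum, let $b_j$ be the eigenvalues of $\lambda B$, and put $r_j=b_j/(1-b_j)$. Then $2J=\sum\{r_j-\log(1+r_j)\}$.

Tilt the law of $U=\langle g,Bg\rangle$ by $e^{\lambda U/2}$. The tilted law is again that of a weighted chi-square variable, now with mean $u$. By (A.4), its standard deviation $s$ satisfies $\lambda s=(2\sum r_j^2)^{1/2}\le\sqrt2(1+4J)$.

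Under the tilted law, $D=(U-u)/s$ has fourth moment at most 15. Hölder's inequality gives $\mathbb ED_+=\mathbb ED_-\ge1/8$. Since $\mathbb ED^2=1$, each of the intervals $\pm[1/32,32]$ has probability at least $2^{-9}$. A sum of independent gamma variables is self-decomposable, and hence unimodal (Yamazato, 1978). The density of $D$ is therefore at least $2^{-14}$ on $(0,1/32)$. Undoing the tilt,
$$\mathbb P(U\ge u)\ge2^{-14}e^{-J}\int_0^{1/32}e^{-\lambda sv/2}\,dv\ge c_0\,e^{-J}/(1+J).\qquad\square$$

**Proof of Theorem 4.1.** We first bound $\kappa$. Let $b$ be a leading unit eigenvector of $\sum\tau_aw_a^{\otimes2}$. Take the single pair $y=1$, $\nu(a)=\tau_a(1+\epsilon\langle b,w_a\rangle)$. The ratio in (1) tends to one as $\epsilon\to0$, so $\kappa\le1$.

For any configuration, $m_\nu=\sum_{j,a}(\nu_j(a)-\tau_a)\,y_j\otimes w_a$. Pinsker's inequality then gives $\|m_\nu\|^2\le CH_\nu\|\sum y_j^{\otimes2}\|_{\rm op}$. Also $\|V_\nu\|_{\rm op}\ge\|w_a\|^2\|\sum_j\nu_j(a)y_j^{\otimes2}\|_{\rm op}$ for each $a$, and no $w_a$ vanishes. Summing over $a$ shows that $\kappa>0$.

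*Proof of a).* Condition on the unordered curves. The labels are then uniformly distributed over the assignments with sample sizes $n_a$, and all vectors below lie in a fixed finite-dimensional space. Put $y_i=Y_i-n^{-1}\sum_jY_j$ and $Z_i=y_i\otimes w_{\xi_i}$. Define $S$ and $V$ as in Section 3, and let
$$S_a=\sum_{\xi_i=a}y_i,\qquad\Delta=\sum_a\frac{(S_a\otimes w_a)^{\otimes2}}{n_a},\qquad\widetilde V=V-\Delta\succeq0 .$$
Then $nT=\|S\|^2$, and $n\,\mathcal U^*$ is distributed as $\langle g,\widetilde Vg\rangle$.

Let $\sigma=\|\sum y_i^{\otimes2}\|$, which does not depend on the labels. If $\sigma=0$, then $\widehat p=1$, so we assume $\sigma>0$. We have
$$c\sigma\le\|V\|\le C_1\sigma,\qquad\mathrm{tr}\,V\le C_1\sqrt n\,\sigma,\qquad\mathrm{tr}\,\Delta\le C\|S\|^2/n .\tag{A.5}$$
Indeed, $\|V\|^2=\sum_{i,j}\langle y_i,y_j\rangle^2\langle w_{\xi_i},w_{\xi_j}\rangle^2$, and the terms with $\xi_i=\xi_j$ contribute at least $\min_a\|w_a\|^4\sigma^2/k$. The trace bound holds because $V$ has rank at most $n$. The last bound holds because $\sum S_a=0$ and the map $(s_a)\mapsto\sum s_aw_a$ is injective on $\{\sum s_a=0\}$.

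Put
$$Q=\|S\|^2-\mathrm{tr}\,V=\sum_{i\ne j}\langle Z_i,Z_j\rangle,\qquad\widetilde Q=Q+\mathrm{tr}\,\Delta,\qquad f(\lambda)=\lambda\widetilde Q-\Psi(\lambda\widetilde V).$$
Let $L=\log(1/\alpha)$ and $x=\lfloor L-\log(1+L)+\log c_0\rfloor-1$. By Lemma A.1, $\widehat p\le\alpha$ implies $\sup_{\lambda\ge0}f(\lambda)>2x$. Enlarging the final constant, we may assume $x\ge4$. Taking the constant $c$ in the statement small, we may assume that $x^3/n$ is as small as needed.

*Step 1: reduction to finitely many events.* Let $\lambda_0=1/(2C_1\sigma)$ and
$$E_\lambda=\{\lambda Q-\Psi(\lambda V)\ge2x-4,\ \ \Psi(\lambda V)\le4x\}.$$
We claim that
$$\{\widehat p\le\alpha\}\subset\bigcup_{1\le j\le Cx^{3/2}}E_{j\lambda_0/x}.\tag{A.6}$$

Suppose that $\widehat p\le\alpha$. If $\lambda_0Q\ge2x$, then $E_{\lambda_0}$ occurs, because $\|\lambda_0V\|\le1/2$ gives $\Psi(\lambda_0V)\le1/4$.

Suppose now that $\lambda_0Q<2x$. By (A.5), $\mathrm{tr}\,\Delta\le C\sigma/\sqrt n$. Hence $\|\widetilde V\|\ge c\sigma$ and $\lambda_0\widetilde Q\le3x$. Let $\lambda_*$ be the smallest solution of $f(\lambda)=2x$, and let $b_j$ be the eigenvalues of $\lambda_*\widetilde V$. Since $f'(\lambda_*)\ge0$,
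$$\sum_j\{b_j\psi'(b_j)-\psi(b_j)\}\le2x .$$
It follows that $\Psi(\lambda_*\widetilde V)\le2x$. Together with (A.4) and $\psi(b)\ge b^2/2$, this yields
$$\lambda_*\widetilde Q\le4x,\qquad\lambda_*\le C\sqrt x/\sigma,\qquad\|(\mathbf I-\lambda_*\widetilde V)^{-1}\|_{\rm op}\le2+4x .$$

Let $\lambda$ be the largest integer multiple of $\lambda_0/x$ not exceeding $\lambda_*$. Then $f(\lambda)\ge2x-3$, so in particular $\lambda>0$. The non-negative matrix $D=\lambda(\mathbf I-\lambda\widetilde V)^{-1/2}\Delta(\mathbf I-\lambda\widetilde V)^{-1/2}$ has trace at most $C(x^3/n)^{1/2}\le1/2$. Therefore
$$\lambda Q-\Psi(\lambda V)=f(\lambda)+\log\det(\mathbf I-D)\ge2x-4 .$$
This also gives $\Psi(\lambda V)\le\lambda Q\le\lambda_*\widetilde Q\le4x$, and (A.6) is proved.

*Step 2: removing the constraint on the sample sizes.* Fix $\lambda$ with $\mathbb P(E_\lambda)>0$, and let $\nu$ be the law of the labels conditioned on $E_\lambda$. Put $\ell=\lceil n/x\rceil$. For a set $A$ of $n-\ell$ indices, define $S_A$, $V_A$ and $Q_A$ from the vectors $Z_i$, $i\in A$.

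The average of $Q_A$ over all such sets is $\beta Q$, where $1-4/x\le\beta\le1$. Moreover, $\Psi(\lambda V_A)\le\Psi(\lambda V)$. There is thus a non-random set $A$ with
$$\mathbb E_\nu\{\lambda Q_A-\Psi(\lambda V_A)\}\ge\beta(2x-4)-4x(1-\beta)\ge2x-28 .\tag{A.7}$$

Before conditioning on $E_\lambda$, the law of $(\xi_i)_{i\in A}$ has a density with respect to $\tau^{\otimes A}$. It equals a point probability of the multinomial law with $\ell$ trials, divided by the probability that $n$ trials give exactly the counts $n\tau$. By Stirling's formula, it is at most $C(n/\ell)^{(k-1)/2}$. The marginal $\nu_A$ of $\nu$ therefore satisfies
$$\mathrm{KL}(\nu_A|\tau^{\otimes A})\le\log\frac{Cx^{(k-1)/2}}{\mathbb P(E_\lambda)}.\tag{A.8}$$

*Step 3: the entropy bound.* We have
$$\mathrm{KL}(\nu_A|\tau^{\otimes A})=\mathrm{KL}(\nu_A|\otimes_{i\in A}\nu_i)+\sum_{i\in A}\mathrm{KL}(\nu_i|\tau).$$
Under $\nu$, $\lambda V_A\prec\mathbf I$. Applying (1) to the configuration $(y_i,\nu_i)_{i\in A}$ shows that the last sum is at least $\kappa\lambda\|\mathbb E_\nu S_A\|^2/2$.

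The first term is non-negative and $\kappa\le1$. By Corollary 3.1, applied to $\sqrt\lambda Z_i$, it is thus at least
$$\frac\kappa2\,\mathbb E_\nu\{\lambda\|S_A-\mathbb E_\nu S_A\|^2+\log\det(\mathbf I-\lambda V_A)\}.$$
Adding the two bounds and using (A.7),
$$\mathrm{KL}(\nu_A|\tau^{\otimes A})\ge\frac\kappa2\,\mathbb E_\nu\{\lambda Q_A-\Psi(\lambda V_A)\}\ge\kappa(x-14).$$
By (A.8), $\mathbb P(E_\lambda)\le Cx^{(k-1)/2}e^{-\kappa x}$. Part a) now follows from (A.6), since $e^{-\kappa x}\le C(1+L)\alpha^\kappa$.

*Proof of b).* Call a configuration *realizable* if $y_j=u_j^{\otimes2}-u_0^{\otimes2}$, $1\le j\le r$, for some $u_0,\dots,u_r\in\mathcal H$. Realizable configurations suffice in (1). To see this, embed arbitrary vectors $y_j$ isometrically in the orthogonal complement of a unit vector $u_0\in\mathcal H$, and put $u_j=u_0+\epsilon y_j$. As $\epsilon\to0$, the Gram matrix of $(u_j^{\otimes2}-u_0^{\otimes2})/(\sqrt2\epsilon)$ converges to that of the $y_j$. The ratio in (1) is scale invariant and continuous in the Gram matrix.

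Fix a realizable configuration with $m_\nu\neq0$ and a number $\eta>0$; constants may now depend on both. Put
$$N=\big\lceil2(1+\eta)L\,\|V_\nu\|_{\rm op}/\|m_\nu\|^2\big\rceil .$$
Give each curve type $j\ge1$ with probability $N/n$, and type $0$ otherwise. A curve of type $j$ equals $u_j$ times an independent random sign.

Consider the event that sample $a$ contains exactly $\lfloor N\nu_j(a)\rfloor$ curves of type $j$, for all $a$ and all $j\ge1$. Since $N^2/n\to0$ as $\alpha\to0$, Stirling's formula shows that its probability is $\exp\{-NH_\nu+O(\log N)\}$.

Given the types, with probability at least $1/2$ all the sample means have norm at most $C/\sqrt n$. In that case, with either centring, $Y_i=X_i^{\otimes2}+O(n^{-1/2})$, and the sum of the $Y_i$ over each sample differs from that of the $X_i^{\otimes2}$ by $O(1)$. Also $\widetilde V\preceq\sum_i\{(Y_i-u_0^{\otimes2})\otimes w_{\xi_i}\}^{\otimes2}$. Consequently,
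$$S=Nm_\nu+O(1),\qquad\|\widetilde V\|_{\rm op}^{1/2}\le(N\|V_\nu\|_{\rm op})^{1/2}+O(1).$$
The rank of $\widetilde V$ is bounded by a fixed number $d$. The $p$-value is therefore at most $\mathbb P\{\chi_d^2\ge2(1+\eta-o(1))L\}$, which is below $\alpha$ when $\alpha$ is small.

The size is thus at least $\alpha^{(1+\eta)\rho+o(1)}$, where $\rho$ is the ratio in (1). It remains to take $\rho$ close to $\kappa$ and $\eta$ small. $\square$

**Proof of Proposition 5.1.** Put $\kappa'=\min(1,\kappa_{\mathcal G})$. By Theorem 4.1, $\kappa\le\kappa'$. For the converse, fix the $y_j$ and consider
$$F(\nu)=H_\nu-\tfrac12\kappa'\|m_\nu\|^2$$
on the convex set $\mathcal C=\{\nu:V_\nu\preceq\mathbf I\}$.

At an interior point $\nu$ of a segment of $\mathcal C$ with direction $\eta$, the Cauchy–Schwarz inequality gives
$$\|m_\eta\|^2\le\|V_\nu\|_{\rm op}\sum_{j,a}\frac{\eta_j(a)^2}{\nu_j(a)},$$
where terms with $\eta_j(a)=0$ are omitted. The sum is the second derivative of $H_\nu$ along the segment. Hence $F$ is convex on $\mathcal C$.

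A symmetry permutes the $w_a$ through an orthogonal map, so $F$ and $\mathcal C$ are $\mathcal G$-invariant. If $\bar\nu$ is the average of $\nu\in\mathcal C$ over $\mathcal G$, then $F(\nu)\ge F(\bar\nu)\ge0$, by the definition of $\kappa_{\mathcal G}$. Every configuration with $m_\nu\ne0$ can be rescaled so that $\|V_\nu\|_{\rm op}=1$. Therefore $\kappa\ge\kappa'$. $\square$

**Proof of Corollary 5.1.** Let $\gamma=\tau_1$ and let $\mathcal G$ consist of the permutations of $\{2,\dots,k\}$. An invariant $\nu_j$ is determined by $u_j=\nu_j(1)$, and $\mathrm{KL}(\nu_j|\tau)=\mathrm{kl}(u_j,\gamma)$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^{k-1}$,
$$\sum_a\nu_j(a)w_a=\frac{\gamma-u_j}{\gamma(1-\gamma)}\mathbf 1,\qquad\sum_a\nu_j(a)w_a^{\otimes2}=\frac{u_j}{\gamma^2}\mathbf 1^{\otimes2}+\frac{(k-1)(1-u_j)}{(1-\gamma)^2}\mathbf I .$$
The last matrix has leading eigenvector $\mathbf 1$, with eigenvalue $Ks(u_j)$, where $K=(k-1)/\{\gamma(1-\gamma)\}^2$ and $s(u)=\gamma^2+(1-2\gamma)u$. A single pair $(y,\nu)$ therefore gives the expression in (2), so $\kappa_{\mathcal G}\le\kappa_\star(\gamma)$.

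Conversely, let $e$ be the unit vector in the direction of $\sum(\gamma-u_j)y_j$, and put $t_j=\langle e,y_j\rangle$. Then $\|V_\nu\|_{\rm op}\ge K\sum t_j^2s(u_j)$, and
$$\|m_\nu\|^2=K\Big\{\sum_jt_j(\gamma-u_j)\Big\}^2\le K\sum_jt_j^2s(u_j)\sum_j\frac{(u_j-\gamma)^2}{s(u_j)} .$$
Thus $\kappa_\star(\gamma)\|m_\nu\|^2\le2H_\nu\|V_\nu\|_{\rm op}$, and $\kappa_{\mathcal G}=\kappa_\star(\gamma)$.

As $u\to\gamma$, the expression in (2) equals
$$1+\frac{2(1-2\gamma)}{3\gamma(1-\gamma)}(u-\gamma)+O\{(u-\gamma)^2\}.$$
Hence $\kappa_\star(\gamma)\le1$, with strict inequality if $\gamma\ne1/2$. Proposition 5.1 gives $\kappa=\kappa_\star(\gamma)$.

Finally, let $\gamma\le1/2$. By Taylor's formula, the expression in (2) equals $s(u)/\{v(1-v)\}$ for some $v$ between $u$ and $\gamma$. If $u>\gamma$, then $v(1-v)\le s(v)\le s(u)$. If $u<\gamma$, then $s(u)\ge\gamma^2$ and $v(1-v)\le\gamma(1-\gamma)$. Together with the choice $u=0$, this gives
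$$\frac\gamma{1-\gamma}\le\kappa_\star(\gamma)\le-2\log(1-\gamma).$$
The cases $\gamma=1/2$ and $\gamma=1/k$ complete the proof. $\square$

**Proof of Corollary 5.2.** The only invariant probability vector is $\tau$, so every invariant configuration has $m_\nu=0$. Thus $\kappa_{\mathcal G}=\infty$, and Proposition 5.1 applies. $\square$

**Proof of Proposition 6.1.** Condition on unordered data in $\mathcal N_n$, and keep the notation of the proof of Theorem 4.1a). Primes refer to centring at the separate sample means. All bounds are uniform in the data, with constants that may depend on $\delta$.

Put $x_i=X_i-\overline X$, and rescale so that $\sum_{i,j}\langle x_i,x_j\rangle^4=\|\sum Y_i^{\otimes2}\|^2=1$. Since $\sum Y_i^{\otimes2}=n\widehat\Upsilon+n\widehat\Gamma^{\otimes2}$, we have $c\le\sigma\le1$. The Cauchy–Schwarz inequality gives
$$\sum_i\|x_i\|^4\le n^{1/2},\qquad\sum_i\|x_i\|^2\le n^{3/4},\qquad\sum_{i,j}\langle x_i,x_j\rangle^2\le n .$$
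Let $d_a$ be the mean of the $x_i$ in sample $a$. The variance formula for sampling without replacement yields
$$\|d_a\|^2=O_{\mathbb P}(n^{-5/4}),\qquad\sum_i\langle x_i,d_a\rangle^2=O_{\mathbb P}(n^{-1}),\qquad\|S\|^2=O_{\mathbb P}(n^{1/2}).\tag{A.9}$$

We first compare the statistics. We have $S_a'=S_a-n_ad_a^{\otimes2}$. The expectation of a convex function of a sample sum does not decrease if we sample with replacement (Hoeffding, 1963). Expanding the fourth power, and using $\sum y_i^2\preceq\sum Y_i^2$, we get
$$\mathbb E\,\mathrm{tr}\,S_b^4\le4\,\mathrm{tr}\Big(\sum_iy_i^2\Big)^2\le4\sum_{i,j}\|x_i\|^2\|x_j\|^2\langle x_i,x_j\rangle^2\le4n^{1/2}.$$
Thus $\|S_b\|_{\rm op}=O_{\mathbb P}(n^{1/8})$, while $n_a\|d_a\|^2=O_{\mathbb P}(n^{-1/4})$. It follows that $\|S'\|^2-\|S\|^2=O_{\mathbb P}(n^{-1/8})$.

We next compare the bootstrap laws. Write $\widetilde V=BB^*$, where the $i$th column of $B$ is $(Y_i-\widehat\Gamma_a)\otimes w_a$ with $a=\xi_i$. Then $\widetilde V'=(B-E)(B-E)^*$, where the $i$th column of $E$ is
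$$\{(x_i-d_a)\otimes d_a+d_a\otimes(x_i-d_a)\}\otimes w_a .$$
By (A.5) and (A.9), $\|B\|_{\rm op}\le C$ and $\|E\|^2=O_{\mathbb P}(n^{-1/2})$. Moreover,
$$\mathrm{tr}(B^*E)=2\sum_a\|w_a\|^2\sum_{\xi_i=a}\{\|x_i\|^2\langle x_i,d_a\rangle-\langle x_i,d_a\rangle^2\}=O_{\mathbb P}(n^{-1/4}).$$
Hence both the trace and the norm of $\widetilde V'-\widetilde V$ are $o_{\mathbb P}(1)$. The same is then true of the conditional mean and variance of $\langle g,(\widetilde V'-\widetilde V)g\rangle$.

By (A.5) and (A.9), $\|\widetilde V\|\ge c$ with probability tending to one. A Gaussian quadratic polynomial with standard deviation $s$ falls in an interval of length $\epsilon$ with probability at most $C(\epsilon/s)^{1/2}$ (Carbery and Wright, 2001). Therefore $\widehat p\,'-\widehat p=o_{\mathbb P}(1)$, which is the first assertion.

The upper bound in the second assertion follows from Theorem 4.1a) at level $2\alpha$. For the lower bound, note that in both corollaries the infimum (1) is approached by configurations with a single pair. Such a configuration is realized by $u_0=0$ and a unit vector $u_1$. On the event used in the proof of Theorem 4.1b), with $\alpha$ fixed, $\|\widehat\Upsilon\|$ is of order $1/n$ and $\|\widehat\Gamma\|^2$ is of order $1/n^2$. Thus $\mathcal N_n$ holds on that event for large $n$, and the same lower bound applies. $\square$
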